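# Proximal Online Gradient is Optimum under Every Convex Dynamic Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret compares a learner with a moving reference sequence. Zhao, Qiu and Liu determined its minimax order when the movement at time $t$ is charged a weight $t^\beta$ with $0\le\beta<1$, and showed that proximal online gradient (POG) attains it. We determine the minimax regret, up to universal constants, under every constraint on the sizes of the moves. Whenever the constraint is convex, POG with learning rates fixed in advance is within a factor 12 of the optimum. For arbitrary weights, a scalar recursion gives both the value and the learning rates, and it reveals new regimes at $\beta=1$ and $\beta>1$. We also determine the worst-case regret of online gradient for every sequence of learning rates. It follows that the price of dropping convexity, or of insisting on non-increasing rates, is a factor $\Theta(T^{1/6})$ in the worst case.

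## 1 Introduction

In online convex optimization, a learner picks $x_t$ in a convex set $\mathcal X$ and then suffers a convex loss $f_t(x_t)$. Static regret compares its total loss with that of the best fixed point. In a changing environment, such as a recommender system with drifting preferences, a better benchmark is the dynamic regret of Zinkevich [1],

$$\sum_{t=1}^T f_t(x_t)-\inf_{y\in\mathcal L}\sum_{t=1}^T f_t(y_t),\tag{1}$$

where $\mathcal L$ is a class of reference sequences.

Zhao, Qiu and Liu [2] considered composite losses $f_t=F_t+H$ and the class

$$\sum_{t=1}^{T-1}w_t\|y_{t+1}-y_t\|\le D\tag{2}$$

with $w_t=t^\beta$ and $0\le\beta<1$. Their main theorem is a lower bound of order $\sqrt T+\sqrt{DT^{1-\beta}}$, which POG matches with non-increasing learning rates.

Prior knowledge about change takes many other forms. Movement may be cheap only in certain seasons, capped in each round, or limited on every sliding window. This raises three questions.

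- What is the minimax regret for arbitrary weights, or for an arbitrary constraint on the movement?
- For which constraints is POG still optimal, and with which learning rates?
- When POG is not optimal, how much does it lose?

We answer all three up to universal constants. Normalize the diameter of $\mathcal X$ and the gradient bound to 1. For any nonempty set $\mathcal P\subseteq[0,1]^{T-1}$, let

$$\mathcal L(\mathcal P)=\{y\in\mathcal X^T:\ \text{some }p\in\mathcal P\text{ has }\|y_{t+1}-y_t\|\le p_t\text{ for all }t<T\}.$$

Given $p$, start a new block of rounds whenever the cumulative sum of $p$ reaches a new integer. Let $\Psi(p)$ be the sum of the square roots of the block lengths. We show that the minimax regret has order $\sup_{p\in\mathcal P}\Psi(p)$, and that POG attains this order for every convex $\mathcal P$.

New rates appear already for power weights. For $\beta=2$ and $D=T^2$, the minimax regret has order $T^{2/3}$, whereas extrapolating the formula of [2] would give $\sqrt T$.

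## 2 Related work

### 2.1 Static regret

Online gradient (OG) has static regret $O(\sqrt T)$ [1], which is optimal [3]. The one-step inequality that we use for composite losses goes back to Duchi et al. [4]. A recent paper [5] computes the exact worst-case static regret of OG for every constant learning rate. Our Theorem 4 is exact only up to a constant factor, but it covers all sequences of rates and moving references.

### 2.2 Dynamic regret

For unweighted path length $D$, upper bounds of order $\sqrt{T(1+D)}$ appear in [6, 7], and Zhang, Lu and Zhou [7] prove the matching lower bound. The lower bounds in [2, 7] concatenate static games on blocks of equal length. We also concatenate static games, on blocks adapted to the constraint. Hou, Li and Shi [8] extend the upper bound of [2] to time-varying regularizers, again for weights $t^\beta$ with $0\le\beta<1$.

Uneven drift has also been studied in statistical models. Hanneke, Kanade and Yang [9] allow a sequence of drift rates, and Huang and Wang [10] split time into nearly stationary pieces.

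### 2.3 Shifting regret (or tracking regret)

The closest later work is that of Pasteris, Hicks, Mavroudis and Herbster [11]. Their algorithm RESET has shifting regret $O(\sum_I\sqrt{|I|})$ for every partition of time into intervals $I$. They note that this is optimal for references that jump freely between the intervals. They also prove the dynamic bound $O(\sum_I\sqrt{(1+P_I)|I|})$, where $P_I$ is the path length on $I$, by cutting time into pieces of bounded path length.

For $H=0$, an upper bound of order $\Psi$ by an ensemble of learners is therefore due to them. Our contributions are the lower bound for every constraint, the optimality of a single run of POG for every convex constraint, the explicit solution of (2), and the analysis of arbitrary learning rates.

## 3 Notations and Assumptions

### 3.1 Notations

- $\|\cdot\|$ is the Euclidean norm, and $T\ge2$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. A subscript $\beta$ allows dependence on $\beta$.
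- A *profile* is a vector $p\in[0,1]^{T-1}$. A sequence $y$ *obeys* $p$ if $\|y_{t+1}-y_t\|\le p_t$ for all $t<T$.
- Put $\tau_t=\sum_{s<t}p_s$. The *blocks* of $p$ are $I_j=\{t\in[T]:\lfloor\tau_t\rfloor=j\}$ for $0\le j\le\lfloor\tau_T\rfloor$. They are nonempty intervals. The $p_t$ with $t,t+1\in I_j$ sum to less than 1.
- $\Psi(p)=\sum_j\sqrt{|I_j|}$ and $\Psi(\mathcal P)=\sup_{p\in\mathcal P}\Psi(p)$. Both lie in $[\sqrt T,T]$.
- $\mathcal R^A(\mathcal P)$ is the supremum, over admissible $H,F_1,\dots,F_T$, of the expected regret (1) of algorithm $A$ against $\mathcal L(\mathcal P)$. For $A=\mathrm{OG}$ we fix $H=0$.
- $\mathcal V(\mathcal P)=\inf_A\mathcal R^A(\mathcal P)$. The algorithm may be randomized and may observe all of $f_t$ after round $t$.

### 3.2 Assumptions

**Assumption 1.** $f_t=F_t+H$, where $F_t,H:\mathcal X\to\mathbb R$ are closed and convex. The learner knows $H$.

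**Assumption 2.** $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter 1. At every point of $\mathcal X$, the oracle returns a subgradient of $F_t$ of norm at most 1.

All results hold for every such domain, in every dimension. No Lipschitz bound is imposed on $H$. For diameter $\sqrt R$ and gradient bound $\sqrt G$, as in [2], measure movement in units of $\sqrt R$, multiply regrets by $\sqrt{RG}$, and multiply learning rates by $\sqrt{R/G}$.

## 4 Algorithm

We use the POG method studied in [2], started at a minimizer of $H$. Its learning rates are fixed in advance and need not be monotone.

> **Algorithm 1 (POG).** Input: $\eta_1,\dots,\eta_T>0$. Choose $x_1\in\arg\min_{\mathcal X}H$. For $t=1,\dots,T$:
>
> 1. Play $x_t$ and receive $g_t\in\partial F_t(x_t)$.
> 2. Set $x_{t+1}=\arg\min_{x\in\mathcal X}\big\{\langle g_t,x\rangle+H(x)+\frac1{2\eta_t}\|x-x_t\|^2\big\}$.

When $H=0$, this is OG with an arbitrary starting point.

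## 5 Theoretical results

We first give the lower bound, then the matching upper bounds for POG, and finally the limits of POG. All proofs are in the appendix.

### 5.1 General lower bound for every dynamic constraint

**Theorem 1.** For every nonempty $\mathcal P\subseteq[0,1]^{T-1}$,

$$\mathcal V(\mathcal P)\ge\frac{\Psi(\mathcal P)}{\sqrt{32}}.$$

This holds already for $H=0$ and linear losses chosen before the game.

The bound is always tight. To see this, we combine RESET [11] with a composite version of the constraint reduction of Cutkosky and Orabona [12].

**Proposition 1.** There is an algorithm $A$, independent of $\mathcal P$, with $\mathcal R^A(\mathcal P)\le220\,\Psi(\mathcal P)$ for all $\mathcal P$. Hence $\mathcal V(\mathcal P)\asymp\Psi(\mathcal P)$.

- **(Insight.)** Each unit of permitted movement lets the adversary start a new static game. Up to a constant, it does not matter whether that unit comes as one jump or as many small steps.
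- **(Novelty.)** The lower bounds in [2, 7] concern particular half-spaces of profiles, and the one in [11] concerns profiles with entries in $\{0,1\}$. Theorem 1 places no condition on $\mathcal P$.

### 5.2 Upper bound for every convex dynamic constraint

For $b\in[0,\infty)^T$ and a profile $p$, define

$$B(b,p)=b_1+\sum_{t<T}\big[p_tb_{t+1}+(1-p_t)(b_{t+1}-b_t)_+\big].\tag{3}$$

This function is convex in $b$ and affine in $p$.

**Theorem 2.** Let $\mathcal P$ be nonempty and convex. Let $a$ solve the convex program

$$\min_{a\in[1/2,\sqrt T]^T}\ \Big\{\sup_{p\in\mathcal P}B(a,p)+\sum_{t=1}^T\frac1{2a_t}\Big\}.$$

Then POG with $\eta_t=1/a_t$ satisfies

$$\mathcal R^{\rm POG}(\mathcal P)\le2\Psi(\mathcal P)\le12\,\mathcal V(\mathcal P).$$

The theorem covers weighted path lengths, squared path lengths, per-round caps, sliding-window budgets, and all their intersections.

For constraint (2), the value and the rates can be made explicit. Allow any weights $w_t\in[0,\infty]$, with $\infty\cdot0=0$, and put

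$$\mathcal P_{w,D}=\Big\{p\in[0,1]^{T-1}:\sum_tw_tp_t\le D\Big\}.$$

For $\lambda>0$, define

$$a_1=1,\qquad a_{t+1}^2=1+\min\{a_t,\lambda w_t\}^2,\qquad S(\lambda)=\sum_{t=1}^T\frac1{a_t}.\tag{4}$$

**Theorem 3.** For all weights and all $D>0$, the equation $\lambda D=S(\lambda)$ has a unique root $\lambda_*$. POG with $\eta_t=1/a_t$, computed at $\lambda_*$, satisfies

$$\frac{S(\lambda_*)}{31}\le\mathcal V(\mathcal P_{w,D})\le\mathcal R^{\rm POG}(\mathcal P_{w,D})\le\frac52S(\lambda_*).$$

Moreover, $S(\lambda_*)\asymp\inf_{\lambda>0}\{\lambda D+S(\lambda)\}$.

One can read $a_t^2$ as the length of the learner's memory. It grows by one in each round and is cut back whenever movement is cheap.

**Corollary 1.** If the weights are positive, finite and non-decreasing, then

$$\mathcal V(\mathcal P_{w,D})\asymp\sqrt T+\min_{1\le k\le T}\Bigg\{k+\sqrt{D\sum_{t=k}^{T-1}\frac1{w_t}}\Bigg\}.\tag{5}$$

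In particular, for $w_t=t^\beta$ and $0<D\le T^{1+\beta}$,

$$\mathcal V(\mathcal P_{w,D})\asymp_\beta\sqrt T+\begin{cases}\sqrt{DT^{1-\beta}},&0\le\beta<1,\\[2pt]\sqrt{D\log(eT^2/D)},&\beta=1,\\[2pt]D^{1/(1+\beta)},&\beta>1.\end{cases}$$

For $D\ge T^{1+\beta}$, the order is $T$.

The first case recovers the main theorem of [2]. The restriction on $D$ is not stated there, but some such restriction is needed because $\mathcal V\le T$.

### 5.3 Regret of arbitrary learning rates

To find where POG fails, we need a bound that is tight for each choice of rates. Define

$$U(\eta,p)=\sum_{t=1}^T\min\{\eta_t,1\}+\min_{b\in[0,\infty)^T}\Big\{B(b,p)+\sum_{t=1}^T|1-\eta_tb_t|\Big\}.\tag{6}$$

**Theorem 4.** For every starting point, all positive learning rates, and every nonempty $\mathcal P$,

$$\frac1{82}\sup_{p\in\mathcal P}U(\eta,p)\le\mathcal R^{\rm OG}(\mathcal P)\le\sup_{p\in\mathcal P}U(\eta,p).$$

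The usual analysis of OG corresponds to $b_t=1/\eta_t$. Allowing $b$ to deviate from this choice, at the price in (6), makes that analysis tight.

**Theorem 5.**

(a) For every nonempty $\mathcal P$, POG with the constant rate $(\Psi(\mathcal P)/T)^{2/3}$ has $\mathcal R^{\rm POG}(\mathcal P)\le3\Psi(\mathcal P)^{2/3}T^{1/3}$.

(b) For every integer $1\le n\le T^{1/3}$, there is a set $\mathcal P$ with $\Psi(\mathcal P)\le3Tn^{-3/2}$ such that $\mathcal R^{\rm OG}(\mathcal P)\gtrsim T/n$ for all learning rates.

(c) If only non-increasing rates are allowed, the set in (b) can be taken of the form $\mathcal P_{w,D}$.

Part (b) shows that the bound in (a) has the best possible order. Take $n=\lfloor T^{1/3}\rfloor$ and recall that $\mathcal V\asymp\Psi\ge\sqrt T$. The largest possible ratio between best-tuned POG and the minimax regret is then $\Theta(T^{1/6})$, so convexity cannot be dropped from Theorem 2. By (c), the non-increasing rates used in [2] lose the same factor on some weighted path-length constraints.

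## 6 Conclusion

The block sum $\Psi$ determines the minimax dynamic regret under every constraint on the sizes of the reference's moves. A single run of POG attains it for every convex constraint, with explicit rates for arbitrary weights. Without convexity, POG can lose a factor of order $T^{1/6}$, and never more. We have not optimized the numerical constants.

## Appendix: Proofs

Fix a diameter of $\mathcal X$ with endpoints $\bar x\pm v/2$, where $\|v\|=1$. A *parity class* of a profile consists of all its blocks of even index, or of all its blocks of odd index.

**Lemma 1.** Suppose points $y_t\in\mathcal X$ are given on the blocks of one parity class of $p$, and obey $p$ inside each of these blocks. Then they extend to a sequence in $\mathcal X^T$ that obeys $p$.

*Proof.* Let $s$ be the last round of a selected block $I_j$, and let $s'$ be the first round of $I_{j+2}$. Then $\tau_{s'}-\tau_s>1\ge\|y_{s'}-y_s\|$. For $s<t<s'$, set

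$$y_t=y_s+\frac{\tau_t-\tau_s}{\tau_{s'}-\tau_s}(y_{s'}-y_s).$$

These points lie in $\mathcal X$, and the step from $t$ to $t+1$ has length at most $p_t$. Keep $y$ constant before the first selected block and after the last. ∎

**Proof of Theorem 1.** Fix $p\in\mathcal P$, and select a parity class that carries at least half of $\Psi(p)$. Let $H=0$. On the selected blocks, put $F_t(x)=\epsilon_t\langle v,x-\bar x\rangle$ with independent uniform signs $\epsilon_t$. Put $F_t=0$ elsewhere. Every learner has expected total loss zero.

On a selected block $I$, one of the points $\bar x\pm v/2$ has total loss $-\frac12|\sum_{t\in I}\epsilon_t|$. By Lemma 1, these choices extend to a sequence obeying $p$. Khintchine's inequality [13] gives $\mathbb E|\sum_{t\in I}\epsilon_t|\ge\sqrt{|I|/2}$. The expected regret is therefore at least

$$\frac1{2\sqrt2}\cdot\frac{\Psi(p)}2=\frac{\Psi(p)}{\sqrt{32}}.$$

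Some fixed choice of signs forces at least this much. Take the supremum over $p$. ∎

For the upper bounds, define the polytope

$$\Omega(p)=\{(\phi,\phi')\in[0,1]^T\times[0,1]^T:\ \phi_{t+1}\le\phi'_t+p_t\text{ for all }t<T\}.$$

**Lemma 2.** For $b\in[0,\infty)^T$, we have $\max_{\Omega(p)}\sum_tb_t(\phi_t-\phi'_t)=B(b,p)$.

*Proof.* Write the sum as

$$b_1\phi_1-b_T\phi_T'+\sum_{t<T}(b_{t+1}\phi_{t+1}-b_t\phi'_t).$$

These terms can be maximized separately, and the first two contribute $b_1$. Put $\mu_t=\min\{b_t,b_{t+1}\}$. Then

$$b_{t+1}\phi_{t+1}-b_t\phi'_t\le(b_{t+1}-\mu_t)+\mu_t(\phi_{t+1}-\phi'_t)\le b_{t+1}-(1-p_t)\mu_t.\tag{7}$$

Equality holds at $(\phi'_t,\phi_{t+1})=(1-p_t,1)$ if $b_{t+1}\ge b_t$, and at $(0,p_t)$ otherwise. The right side of (7) equals the $t$-th summand in (3). ∎

**Lemma 3.** Run POG with any positive rates, and let $y$ obey $p$. Put

$$r_t=F_t(x_t)+H(x_{t+1})-f_t(y_t),\qquad\phi_t=\tfrac12\|x_t-y_t\|^2,\qquad\phi'_t=\tfrac12\|x_{t+1}-y_t\|^2.$$

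Then $(\phi,\phi')\in\Omega(p)$ and

$$r_t\le\frac{\phi_t-\phi'_t}{\eta_t}+\min\{\eta_t/2,1\}.\tag{8}$$

With $a_t=1/\eta_t$, it follows that

$$\sum_t\big(f_t(x_t)-f_t(y_t)\big)\le\sum_tr_t\le B(a,p)+\sum_t\frac1{2a_t}.\tag{9}$$

*Proof.* For $x\in\mathcal X$, the function $\frac12\|x-\cdot\|^2$ is 1-Lipschitz on $\mathcal X$. Hence $(\phi,\phi')\in\Omega(p)$.

Let $\delta=\|x_{t+1}-x_t\|\le1$. The objective minimized by $x_{t+1}$ is $1/\eta_t$-strongly convex, so

$$\langle g_t,x_{t+1}-y_t\rangle+H(x_{t+1})-H(y_t)\le\frac{\phi_t-\phi'_t}{\eta_t}-\frac{\delta^2}{2\eta_t}.$$

By convexity, $F_t(x_t)-F_t(y_t)\le\langle g_t,x_{t+1}-y_t\rangle+\delta$. Since $\delta-\delta^2/(2\eta_t)\le\min\{\eta_t/2,1\}$, we obtain (8).

The regret equals $\sum_tr_t+H(x_1)-H(x_{T+1})$, and $x_1$ minimizes $H$. Summing (8) and applying Lemma 2 gives (9). ∎

**Proof of Proposition 1.** First let $H=0$ and let the losses be linear. The construction is that of [11]. We repeat the argument to obtain a universal constant.

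Pad the horizon to a power of two, using fewer than $T$ zero losses and a frozen reference. Each dyadic interval $J$ runs a copy of OG with rate $|J|^{-1/2}$. If $|J|=1$, its output is the point of that copy. Otherwise it outputs $\theta_tu_t+(1-\theta_t)u'_t$, where $u_t$ is the point of its copy and $u'_t$ is the output of its half containing $t$.

The loss of this output is affine in $\theta_t\in[0,1]$, with slope in $[-1,1]$. Update $\theta_t$ by OG with rate $|J|^{-1/2}$. By (9), the output loses at most $\frac32\sqrt{|J|}$ over $J$ relative to either input. The algorithm plays the output of the root.

Let $y$ obey $p$, and regard the padding as one more block. Call the maximal dyadic intervals contained in a block *leaves*. They partition the padded horizon, and each block has at most two leaves of each length. Hence

$$\Lambda:=\sum_{J\text{ leaf}}\sqrt{|J|}\le\frac2{1-2^{-1/2}}\big(\Psi(p)+\sqrt T\big)\le14\Psi(p).$$

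Halving an interval $J$ increases the sum of square roots of lengths by $(\sqrt2-1)\sqrt{|J|}$. So the strict ancestors of the leaves satisfy $\sum\sqrt{|J|}\le\Lambda/(\sqrt2-1)\le\frac52\Lambda$. By (9), the copy of OG on a leaf $J$ has regret at most $\frac52\sqrt{|J|}$ against $y$. Adding the mixing costs at the leaves and their ancestors, the total regret is at most

$$\tfrac52\Lambda+\tfrac32\cdot\tfrac72\Lambda\le110\,\Psi(p).$$

For general losses, we adapt the reduction of [12]. The function $\tilde H(z)=\min_{x\in\mathcal X}\{H(x)+\|x-z\|\}$ is convex and 1-Lipschitz on $\mathbb R^d$, and $\tilde H\le H$ on $\mathcal X$. When the linear algorithm proposes $z_t$, play a minimizer $x_t$ in the definition of $\tilde H(z_t)$. For $\xi_t\in\partial\tilde H(z_t)$,

$$f_t(x_t)-f_t(y_t)\le\langle g_t,z_t-y_t\rangle+\tilde H(z_t)-\tilde H(y_t)\le\langle g_t+\xi_t,z_t-y_t\rangle.$$

Feeding $(g_t+\xi_t)/2$ to the linear algorithm gives regret at most $220\,\Psi(p)$. ∎

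**Proof of Theorem 2.** Let $M(a,p)=B(a,p)+\sum_t1/(2a_t)$. This function is continuous, convex in $a$, and affine in $p$. The box $[1/2,\sqrt T]^T$ is compact and convex, and $\mathcal P$ is convex. Sion's minimax theorem [14] therefore gives

$$\min_a\sup_{p\in\mathcal P}M(a,p)=\sup_{p\in\mathcal P}\min_aM(a,p).$$

For a fixed $p$, choose $a_t=\frac12\sqrt{|I|}$ on each block $I$. The term of (3) that enters $I$, which is $a_1$ for the first block, is at most $\frac12\sqrt{|I|}$. The terms inside $I$ equal $\frac12p_t\sqrt{|I|}$, and they sum to at most $\frac12\sqrt{|I|}$. Thus $B(a,p)\le\Psi(p)$. Also $\sum_t1/(2a_t)=\Psi(p)$.

The value of the program is therefore at most $2\Psi(\mathcal P)$. Now apply (9), Theorem 1, and $2\sqrt{32}<12$. ∎

**Proof of Theorem 3.** By (4), each $a_t$ is continuous and non-decreasing in $\lambda$, with $1\le a_t\le\sqrt t$. So $S$ is continuous and non-increasing, with values in $[\sqrt T,T]$, and the root exists and is unique. Considering $\lambda\ge\lambda_*$ and $\lambda\le\lambda_*$ separately gives

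$$S(\lambda_*)\le\inf_\lambda\{\lambda D+S(\lambda)\}\le2S(\lambda_*).$$

From now on, $\lambda=\lambda_*$ and $S=S(\lambda_*)$. Put $c_0=0$ and $c_t=\min\{a_t,\lambda w_t\}$. Since $a_t^2=1+c_{t-1}^2$,

$$0\le a_t-c_{t-1}=\frac1{a_t+c_{t-1}}\le\frac1{a_t}.\tag{10}$$

*Upper bound.* Let $p\in\mathcal P_{w,D}$. We have $c_t\le\min\{a_t,a_{t+1}\}$. By the form (7), the $t$-th summand of $B(a,p)$ is at most

$$a_{t+1}-c_t+c_tp_t\le\frac1{a_{t+1}}+\lambda w_tp_t.$$

Hence $B(a,p)\le S+\lambda D=2S$, and (9) bounds the regret by $\frac52S$.

*Lower bound.* We let the reference move at the rate at which the recursion forgets:

$$p_t=\min\{1,\log(a_t/c_t)\},$$

with $p_t=1$ if $c_t=0$. If $p_t>0$, then $c_t=\lambda w_t$. So $\log z\le z-1$ gives $\lambda w_tp_t\le a_t-c_t$ for every $t<T$. By (10),

$$\lambda\sum_{t<T}w_tp_t\le\sum_{t<T}(a_t-c_t)\le\sum_{t<T}(a_t-c_{t-1})\le S=\lambda D.$$

Thus $p\in\mathcal P_{w,D}$.

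Let $I$ be a block of $p$. If $t,t+1\in I$, then $p_t<1$, so $a_{t+1}^2=1+e^{-2p_t}a_t^2$. If $t$ is the $k$-th round of $I$, unrolling this identity gives

$$a_t^2\ge\sum_{s\in I,\ s\le t}e^{-2(\tau_t-\tau_s)}\ge ke^{-2}.$$

Therefore $\sum_{t\in I}1/a_t\le2e\sqrt{|I|}$, and so $S\le2e\Psi(p)$. Theorem 1 finishes the proof, since $2e\sqrt{32}<31$. ∎

**Proof of Corollary 1.** Set $w_0=0$. Unrolling (4) gives

$$a_t^2=\min_{0\le s<t}\{\lambda^2w_s^2+t-s\}.$$

For $1\le t<T$, put $q_t=\min\{1,1/(\lambda w_t)\}$. The formula gives $1/a_t\ge1/\sqrt t$ and $1/a_{t+1}\ge q_t/\sqrt2$. For $t\ge2$, splitting according to whether the minimizing $s$ is at most $t/2$ gives $1/a_t\le\sqrt{2/t}+q_{\lceil t/2\rceil}$. Since the weights are non-decreasing,

$$S(\lambda)\asymp\sqrt T+\sum_{t<T}q_t=\sqrt T+\min_{1\le k\le T}\Big\{k-1+\frac1\lambda\sum_{t=k}^{T-1}\frac1{w_t}\Big\}.$$

Adding $\lambda D$ and minimizing over $\lambda$ proves (5).

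Now let $w_t=t^\beta$ and $\kappa=D^{1/(1+\beta)}\le T$. Write $Q(k)$ for the expression in braces in (5).

For the upper bounds, take $k=1$ if $\beta<1$. If $\beta\ge1$, take $k=\min\{T,\lceil\kappa\rceil+1\}$ and bound the sum by $\int_\kappa^Tx^{-\beta}dx$. This gives the three stated expressions.

For the lower bounds, each stated expression is $O(T)$ and $Q(k)\ge k$, so we may assume $k\le T/2$. The sum is at least $\int_k^Tx^{-\beta}dx$.

- If $\beta<1$, the integral is at least $T^{1-\beta}/2$.
- If $\beta=1$, applying $\log z\le z-1$ at $z=k^2/D$ gives $Q(k)^2\ge k^2+D\log(T/k)\ge\frac D2\log(eT^2/D)$.
- If $\beta>1$, the integral is at least $2^{-\beta}k^{1-\beta}$. Either $k\ge\kappa$ or $Dk^{1-\beta}\ge\kappa^2$, so $Q(k)\ge2^{-\beta/2}\kappa$.

The case $D\ge T^{1+\beta}$ follows from monotonicity in $D$ and from $Q(T)=T$. ∎

**Proof of Theorem 4.** It suffices to treat $\mathcal P=\{p\}$. Write $\mathcal R=\mathcal R^{\rm OG}(\{p\})$ and $\bar\eta_t=\min\{\eta_t,1\}$. Consider the feasible and bounded linear program

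$$\Gamma=\max\Big\{\sum_th_t:\ h\in[-1,1]^T,\ (\phi,\phi')\in\Omega(p),\ \eta_th_t\le\phi_t-\phi'_t\text{ for all }t\Big\}.\tag{11}$$

Attach multipliers $b_t\ge0$ to the last constraints. By linear programming duality and Lemma 2, $\Gamma$ equals the minimum over $b$ in (6). Hence $U(\eta,p)=\sum_t\bar\eta_t+\Gamma$.

*Step 1: $\mathcal R\le U(\eta,p)$.* Take $\phi,\phi'$ from Lemma 3, and put $h_t=(\phi_t-\phi'_t)/\eta_t$. Projection is nonexpansive, so $|\phi_t-\phi'_t|\le\|x_t-x_{t+1}\|\le\eta_t$. This point is feasible in (11). Summing (8) gives the claim.

In the next two steps the losses depend on the iterates. Since OG is deterministic, they can still be fixed before the game.

*Step 2: $\sum_t\bar\eta_t\le18\mathcal R$.* Use linear losses with $g_t=\pm v$, choosing the sign so that $\rho_t:=\langle g_t,x_t-\bar x\rangle\ge0$. The regret against the constant reference $\bar x$ is $\sum_t\rho_t$.

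The endpoint $z_t=\bar x-g_t/2$ satisfies $\langle g_t,x_t-z_t\rangle\ge\frac12$. Compare $x_{t+1}$ with $x_t+\frac{\bar\eta_t}2(z_t-x_t)$ in the objective of the update. This gives

$$\langle g_t,x_{t+1}-x_t\rangle\le-\frac{\bar\eta_t}4+\frac{\bar\eta_t^2}{8\eta_t}\le-\frac{\bar\eta_t}8.$$

Since $\rho_t=|\langle v,x_t-\bar x\rangle|$, we get $\rho_t+\rho_{t+1}\ge\bar\eta_t/8$ for $t<T$. Thus $\sum_{t<T}\bar\eta_t\le16\mathcal R$.

Using only the first loss, with the constant reference $z_1$, shows that $\mathcal R\ge\frac12$. Hence $\bar\eta_T\le2\mathcal R$.

*Step 3: $\Gamma\le64\mathcal R$.* Take an optimal point $(h,\phi,\phi')$ of (11). Select a parity class on which the $h_t$ sum to at least $\Gamma/2$, and use zero losses outside it. We treat the selected blocks in chronological order.

On a selected block, start from $\psi_t=1$ at its first round and define

$$\psi'_t=\min\{1,\psi_t-\eta_th_t\},\qquad\psi_{t+1}=\min\{1,\psi'_t+p_t\}.$$

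By induction, $\psi_t\ge\phi_t$ and $\psi'_t\ge\phi'_t$, so all these numbers lie in $[0,1]$. Moreover,

$$-\eta_t\le\eta_th_t\le\psi_t-\psi'_t\le\eta_t,\qquad0\le\psi_{t+1}-\psi'_t\le p_t.$$

Put $\zeta_t=\frac14\sqrt{1+\psi_t}$ and $\zeta'_t=\frac14\sqrt{1+\psi'_t}$. These lie in $[1/4,\sqrt2/4]$ and satisfy

$$|\zeta_t-\zeta'_t|\le\eta_t/8,\qquad0\le\zeta_{t+1}-\zeta'_t\le p_t/8.$$

Let $o$ be the iterate at the first round of the block. One endpoint of the diameter is at distance at least $\frac12$ from $o$. So there is a unit vector $u$ with $o+[0,\frac12]u\subseteq\mathcal X$.

Start from $\ell_t=\sqrt2/4$ at the first round, and put $\ell_{t+1}=\ell_t+\zeta_{t+1}-\zeta'_t$. Throughout the block, $\sqrt2/4\le\ell_t\le\sqrt2/4+1/8<1/2$. Define the reference and the gradients of the linear losses by

$$y_t=o+\ell_tu,\qquad g_t=-\frac{\zeta_t-\zeta'_t}{\eta_t}\,u.$$

Then $\|g_t\|\le1$, and $y$ lies in $\mathcal X$ and obeys $p$ inside the block.

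We claim that $x_t=y_t-\zeta_tu$. This holds at the first round. If it holds at $t$, then $x_t-\eta_tg_t=o+(\ell_t-\zeta'_t)u$ lies in $\mathcal X$ and therefore equals $x_{t+1}$. If $t+1$ is in the block, this point is $y_{t+1}-\zeta_{t+1}u$, which proves the claim. Consequently,

$$\langle g_t,x_t-y_t\rangle=\frac{\zeta_t(\zeta_t-\zeta'_t)}{\eta_t}\ge\frac{\zeta_t^2-(\zeta'_t)^2}{2\eta_t}=\frac{\psi_t-\psi'_t}{32\eta_t}\ge\frac{h_t}{32}.$$

Lemma 1 joins the references of the selected blocks, so $\mathcal R\ge\Gamma/64$.

Steps 2 and 3 together give $U(\eta,p)\le82\mathcal R$. ∎

**Proof of Theorem 5.** (a) Let $\eta$ be the constant rate. We first show by induction that $H(x_t)\le\min H+1$ for all $t$. This holds for $t=1$. The vector $\xi=(x_t-x_{t+1})/\eta-g_t$ is a subgradient of $H$ on $\mathcal X$ at $x_{t+1}$. If $\|\xi\|\le1$, then $H(x_{t+1})\le\min H+1$. Otherwise,

$$H(x_{t+1})-H(x_t)\le-\eta\langle\xi,\xi+g_t\rangle\le0.$$

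It follows that $r_t\le2$ in Lemma 3.

Let $y$ obey $p\in\mathcal P$, and let $I$ be a block of $p$. Summing (8) over $I$ gives $\sum_{t\in I}r_t\le2/\eta+\eta|I|/2$. Combining the two bounds,

$$\sum_{t\in I}r_t\le2\min\{|I|,1/\eta\}+\frac{\eta|I|}2\le2\sqrt{|I|/\eta}+\frac{\eta|I|}2.$$

So the regret is at most $2\Psi(\mathcal P)/\sqrt\eta+\eta T/2$. Substituting the stated rate proves (a).

(b), (c) Let $m=\lfloor T/n\rfloor$ and $J_i=\{(i-1)m+1,\dots,im\}$ for $1\le i\le n$. Let $\mathcal P_i=\mathcal P_{w,m/n}$, where $w_t=1$ if $t,t+1\in J_i$ and $w_t=\infty$ otherwise. We use $\bigcup_i\mathcal P_i$ for (b), and $\mathcal P_n$ for (c).

A profile $p\in\mathcal P_i$ has at most $m/n+1$ blocks, and all but the first and the last lie in $J_i$. By Cauchy–Schwarz and $n^3\le T$,

$$\Psi(p)\le2\sqrt T+m/\sqrt n\le3Tn^{-3/2}.$$

Fix the rates. If $\sum_t\bar\eta_t\ge m/2$, then $U(\eta,p)\ge m/2$ for every $p$.

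Otherwise, some window satisfies $\sum_{t\in J_i}\bar\eta_t<m/(2n)$. For non-increasing rates we may take $i=n$. At least $m/2$ rounds of this window have $\eta_t\le1/n$. Put $h_t=1$ on these rounds and $h_t=0$ on all others.

Let $p_t=1/n$ if $t,t+1\in J_i$ and $p_t=0$ otherwise, so that $p\in\mathcal P_i$. Put $\phi_t=1$ and $\phi'_t=1-\eta_th_t$ up to the end of $J_i$, and $\phi_t=\phi'_t=0$ afterwards. This point is feasible in (11), so again $U(\eta,p)\ge m/2$.

In both cases, Theorem 4 gives regret at least $m/164\ge T/(328n)$. ∎
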